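# Portfolio Feasibility under Volatility Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feasibility of expected shortfall minimization when volatilities and correlations react to past returns. The returns of $N$ assets are centered and conditionally Gaussian. Their volatilities lie in $[1,\kappa]$, they are mixed by a matrix with singular values in $[1,\chi]$, and both may be arbitrary functions of the past. We prove that the length of time series needed for feasibility in every such market is $(1+o(1))NH/I(\beta)$, where $H=\log\chi+\log(1+\log\kappa)$. Here $\beta$ is the confidence level, $I$ is explicit with $I(1)=\log2$, $N$ and $H$ are large, and $\kappa,\chi\le\exp N^{1/4}$. The lower bound comes from a non-stationary construction. We also consider independent assets, each reacting only to its own past. For $\kappa$ large enough, any given ratio $0<N/T<1$ of assets to data points can be placed in either phase. For every $\kappa>1$, the max-loss threshold can be moved to either side of $1/2$.

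## I. Introduction

Minimizing an empirical risk measure over portfolios of $N$ assets makes sense only if the length $T$ of the time series is sufficient. Otherwise the sample contains a zero-cost portfolio of negative risk, and the minimum is $-\infty$. For expected shortfall (ES) at confidence level $\beta$, with independent Gaussian returns, this happens at a sharp value of $N/T$. The transition was observed in [1] and computed with replicas in [2].

Ciliberti and Mézard [3] took up volatility clustering by multiplying all the returns of a day by a common, exogenous volatility. They found that the transition survives, and that the max-loss value $N/T=1/2$, reached at $\beta=1$, appears not to move. The latter is an instance of the theorem of Wendel and Cover [4, 5]. That theorem applies to returns in general position whenever the sign of each day can be reversed without changing the joint law. It therefore also covers symmetric GARCH models, such as those simulated in [6]. The symmetry is lost when the volatility of each asset responds to signed returns or to trends.

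In this note we determine how far the picture of [3] extends to such feedback. For conditionally Gaussian returns with bounded volatilities and well-conditioned correlations, a finite number of data points per asset still suffices. This number is no longer universal, and we find its worst-case value, with the sharp constant, when the bounds are large. Correlations cost the logarithm of their condition number, while volatilities cost only the iterated logarithm of their range. We also show that arbitrarily weak feedback can displace the value $1/2$.

The closest rigorous results we know concern self-normalized martingales. They control a linear statistic of adaptive data at a cost of order $N$ times the logarithm of a condition number [7, 8], and lower bounds for that statistic are given in [9, 10]. They do not provide the feasibility threshold, its constant, or the cost $N\log\log\kappa$ of volatilities. The smoothed adversaries of [11] are limited by a density ratio, which here is exponential in $N$.

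Our construction borrows two ideas. Magnifying what is still undecided about a solution is familiar from feedback coding and from the selection of examples for perceptrons [12]. Passing to a well-spread subfamily is a standard step in work on sunflowers [13].

Section II states the results and the tools. Section III proves the upper bound, and Section IV constructs the market that attains it. Independent assets are treated in Section V, and Section VI lists what remains open.

## II. The general setting

A *market* is a sequence of return vectors
$$x_\tau=D_\tau B_\tau z_\tau,\qquad \tau=1,\dots,T, \tag{1}$$
where the $z_\tau$ are independent standard Gaussian vectors in $\mathbb R^N$. The matrices $D_\tau$ and $B_\tau$ are *predictable*, that is, functions of the returns before day $\tau$. The market belongs to $\mathcal M(\kappa,\chi)$ if $D_\tau$ is diagonal with entries in $[1,\kappa]$ and $B_\tau$ has singular values in $[1,\chi]$. We call the entries of $D_\tau$ volatilities. The matrix $B_\tau B_\tau^\top$ carries the correlations and need not have unit diagonal. The assets are *independent* if $B_\tau$ is the identity and each volatility depends only on the past of its own asset.

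A portfolio $w$ has returns $y_\tau=w\cdot x_\tau$. Its empirical risk is [14]
$$\mathrm{ES}_\beta(y)=\min_v\Big\{-v+\frac1{(1-\beta)T}\sum_\tau (v-y_\tau)_+\Big\}\quad(\beta<1),\qquad \mathrm{ES}_1(y)=-\min_\tau y_\tau .$$
Note that $\mathrm{ES}_\beta\le\mathrm{ES}_1$. The sample is *feasible* if the risk is bounded below on $\{\sum_iw_i=N\}$. Since ES is sublinear, it is infeasible exactly when some $w$ with $\sum_iw_i=0$ has negative risk.

A negative risk implies
$$\sum_\tau\min(y_\tau/v,1)\ge\beta T\quad\text{for some }v>0. \tag{2}$$
For $\beta<1$, strict inequality in (2) conversely implies a negative risk.

With $g$ a standard Gaussian variable, put
$$\Lambda(\lambda)=\sup_{\sigma>0}\log\mathbb E\,e^{\lambda\min(\sigma g,1)},\qquad I(\beta)=\sup_{\lambda>0}\,[\lambda\beta-\Lambda(\lambda)],\qquad H=\log\chi+\log(1+\log\kappa).$$
We write "w.h.p." for "with probability tending to one as $N\to\infty$", and $|\cdot|$ for the Euclidean norm.

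**Theorem 1.** *Fix $\beta\in(0,1]$ and $\varepsilon\in(0,1)$. There are $H_0,c>0$ such that the following holds for all $\kappa,\chi\in[1,\exp N^{1/4}]$ with $H\ge H_0$. The values of $\kappa$ and $\chi$ may depend on $N$.*

*(a) If $T\ge(1+\varepsilon)NH/I(\beta)$ and $N$ is large, every market in $\mathcal M(\kappa,\chi)$ is feasible with probability at least $1-2e^{-cT}$.*

*(b) If $N\le T\le(1-\varepsilon)NH/I(\beta)$, some market in $\mathcal M(\kappa,\chi)$ is infeasible w.h.p.*

For max-loss, the worst-case value of $T/N$ is thus asymptotic to $\log_2\log\kappa$ when $\chi=1$, and to $\log_2\chi$ when $\kappa=1$. Without feedback it equals $2$ for all $\kappa$ and $\chi$.

**Theorem 2.** *Fix $\beta\in(0,1]$ and $t>1$, and let $T=\lceil tN\rceil$. For some $\kappa=\kappa(\beta,t)$, the class $\mathcal M(\kappa,1)$ contains two markets of independent assets, one infeasible w.h.p. and one feasible w.h.p.*

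**Theorem 3.** *Let $\beta=1$ and $\kappa>1$. There are $t_-<2<t_+$ and two markets of independent assets in $\mathcal M(\kappa,1)$, one feasible w.h.p. at $T=\lceil t_-N\rceil$ and one infeasible w.h.p. at $T=\lceil t_+N\rceil$.*

We need three preliminary facts. The first controls portfolios chosen after the sample has been seen.

**Lemma 1.** *For each $\omega$ in a finite set $\Omega$, let $u_\tau(\omega)$ be predictable vectors of norm at most one. With probability at least $1-e^{-T}$,*
$$\sum_\tau(u_\tau(\omega)\cdot z_\tau)^2\le6T+4\log|\Omega|\quad\text{for all }\omega\in\Omega .$$

*Proof.* Given the past, $\exp[(u_\tau\cdot z_\tau)^2/4]$ has mean at most $\sqrt2$. Apply Markov's inequality to the product over $\tau$, and sum over $\omega$. ∎

The second rests on the theorem of Kashin, Garnaev and Gluskin [15]. If $G$ is a $T\times m$ standard Gaussian matrix with $m<T$, then with probability at least $1-2e^{-cm}$,
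$$|q|\le C\sqrt{\log(\mathrm eT/m)/m}\;\|q\|_1\quad\text{for all $q$ with }G^\top q=0. \tag{3}$$

**Lemma 2 (repair).** *Suppose that $m+1$ "reserve" assets have returns $x_{\tau i}=z_{\tau i}$, where $m<T$ and $m\to\infty$. W.h.p., for every $e\in\mathbb R^T$ and $s\in\mathbb R$, some portfolio of reserve assets has total weight $s$ and a return vector $y$ with*
$$\|e+y\|_\infty\le C\sqrt{\log(\mathrm eT/m)/m}\,\big(|e|+|s|\sqrt{T/m}\big).$$

*Proof.* Equal weights $s/(m+1)$ give a return vector of norm at most $2|s|\sqrt{T/m}$ w.h.p., which we absorb into $e$. Zero-sum portfolios then add an arbitrary vector $Gu$, with $G$ as in (3). By duality,
$$\min_u\|e+Gu\|_\infty=\max\{e\cdot q:\ G^\top q=0,\ \|q\|_1\le1\},$$
and (3) bounds the right side. ∎

The third identifies $I(\beta)$ as the exponential cost of a negative ES for one Gaussian series.

**Lemma 3.** *We have $0<I(\beta)\le I(1)=\log2$. For every $\delta>0$ there are an integer $n$, numbers $\sigma,\gamma>0$ and a bounded open set $A\subset\mathbb R^n$ with the following properties.*

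*(i) For a standard Gaussian vector $\mathbf g\in\mathbb R^n$, $\;\mathbb P(\sigma\mathbf g\in A)>p:=e^{-n(I(\beta)+\delta)}$.*

*(ii) If $T$ is large, and $y\in\mathbb R^T$ is within $\gamma$ in sup norm of the first $T$ entries of a concatenation of points of $\bar A$, then $\mathrm{ES}_\beta(y)<0$.*

*Proof.* Let $\varphi$ and $\Phi$ be the Gaussian density and distribution function, and let $m(u)=\varphi(u)/\Phi(u)$. The function $\lambda(u)=m(u)(u+m(u))$ decreases strictly from $1$ to $0$ on $\mathbb R$ [16].

Fix $\lambda\in(0,1)$. For $v>0$ put $c=\lambda/v$ and $u=v-c$, so that $u$ increases with $v$ from $-\infty$ to $\infty$. The $v$-derivative of $\mathbb Ee^{\lambda\min(g/v,1)}$ is a positive multiple of
$$-\int_{-\infty}^v xe^{cx}\varphi(x)\,dx=e^{c^2/2}\,\Phi(u)\,(m(u)-c).$$
Since $\lambda=c(u+c)$, this has the sign of $\lambda(u)-\lambda$. The supremum defining $\Lambda(\lambda)$ is therefore attained at $\sigma=1/v$, where $\lambda(u)=\lambda$ and $v=u+m(u)$. Integration gives
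$$e^{\Lambda(\lambda)-\lambda}=\Phi(-v)+\varphi(v)/m(u).$$

Under the corresponding tilted law, $g$ has conditional mean zero on $\{g\le v\}$. The tilted mean of $\min(g/v,1)$ is thus
$$\beta(u)=\frac{\Phi(-v)}{\Phi(-v)+\varphi(v)/m(u)},$$
which takes every value in $(0,1)$.

For $\beta=\beta(u)$, the Cramér rate of $\min(\sigma g,1)$ at $\beta$ is then $\lambda\beta-\Lambda(\lambda)>0$. This rate is at least $I(\beta)$, because $\Lambda$ is a supremum over $\sigma$, and it is at most $I(\beta)$ by the definition of $I$. Hence
$$I(\beta)=\log\frac{\beta}{\Phi(-v)}-(1-\beta)\lambda(u). \tag{4}$$
By Cramér's theorem, the set $\{\sum_i\min(y_i,1)>\beta n\}$ satisfies (i) for large $n$. So does its bounded open subset $A=\{\sum_i\min(y_i,1)>(\beta+2\gamma)n,\ |y|<1/\gamma\}$ for small $\gamma$. Property (ii) follows from the converse of (2).

For $\beta=1$, letting $\sigma\to\infty$ gives $\Lambda(\lambda)\ge\lambda-\log2$ for all $\lambda$. Letting $u\to-\infty$ above gives $\lambda-\Lambda(\lambda)\to\log2$. Hence $I(1)=\log2$. Take $n=1$, $\gamma=1/2$ and $A=(1,\sigma^2)$ with $\sigma$ large. ∎

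Formula (4) gives, for instance, $I(0.9)\approx0.59$ and $I(0.975)\approx0.67$.

## III. Upper bound: counting portfolios

We prove Theorem 1(a) by showing that no portfolio at all has negative risk. Choose $\lambda>0$ with $\lambda\beta-\Lambda(\lambda)>I(\beta)/(1+\varepsilon/2)$. Let $\alpha\in(0,1/2)$ be a small constant, and put $h=\alpha^2/\chi$. Normalize $|w|=\sqrt N$.

Volatilities act on each coordinate separately, so a weight need only be known to a given *relative* precision. Round each $w_i$ toward zero on the grid
$$\mathcal G=\{0\}\cup\{\pm(h/\kappa)(1+h)^j:\ j\ge0\}.$$
The result $w'$ satisfies
$$|w_i-w_i'|\le h|w'_i|+h/\kappa,\qquad \sqrt N/2\le|w'|\le\sqrt N. \tag{5}$$
We have $\sum_{u\in\mathcal G}e^{-u^2}\le Ch^{-1}\log(\mathrm e\kappa/h)\le C_\alpha(1+H)e^H$. The set $\mathcal W$ of possible $w'$ therefore satisfies
$$\log|\mathcal W|\le N+N\log\sum_{u\in\mathcal G}e^{-u^2}\le N\big(H+\log(1+H)+C_\alpha\big). \tag{6}$$
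For $H_0$ large this is at most $2T$.

Let $s_\tau=|B_\tau^\top D_\tau w'|$, so that $\sqrt N/2\le|D_\tau w'|\le s_\tau\le\kappa\chi\sqrt N$. Write
$$w\cdot x_\tau=s_\tau(\xi_\tau+\zeta_\tau),\qquad \xi_\tau=w'\cdot x_\tau/s_\tau .$$
For fixed $w'$, the variable $\xi_\tau$ is standard Gaussian given the past. Any difference $w-w'$ in the box defined by (5) obeys
$$|B_\tau^\top D_\tau(w-w')|\le\chi h\,(|D_\tau w'|+\sqrt N)\le3\alpha^2s_\tau .$$
Apply Lemma 1 to all $w'$ and to the $2^N$ vertices of their boxes. A convex function on a box is largest at a vertex. Outside an event of probability $e^{-T}$, we thus have for every $w$
$$\sum_\tau\xi_\tau^2\le CT,\qquad\sum_\tau\zeta_\tau^2\le C\alpha^4T,$$
with $C$ absolute. In particular the set $E=\{\tau:|\zeta_\tau|>\alpha\}$ has at most $C\alpha^2T$ elements.

Suppose now that (2) holds. Then $v\le\sum_\tau|y_\tau|/(\beta T)\le C\kappa\chi\sqrt N/\beta$. Round $v$ up to a multiple $v'$ of $\alpha\sqrt N/2$. For large $N$ there are fewer than $e^N$ possible values of $v'$. For $\tau\notin E$,
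$$\min(y_\tau/v,1)\le\min\big((y_\tau+v'-v)/v',1\big)\le\min\big(s_\tau(\xi_\tau+2\alpha)/v',1\big).$$
Define
$$F_\tau=\alpha+\exp\big[\lambda\min(s_\tau(\xi_\tau+2\alpha)/v',1)\big].$$
Using $F_\tau\ge\alpha$ on $E$, we obtain from (2)
$$\prod_\tau F_\tau\ge\alpha^{|E|}e^{\lambda(\beta T-|E|)}\ge\exp\big[T\big(\lambda\beta-C\alpha^2(\lambda+\log(1/\alpha))\big)\big]. \tag{7}$$

The variables $F_\tau$ depend on the portfolio only through $(w',v')$. A shift by $2\alpha$ changes the Gaussian law by at most $\alpha$ in total variation, so
$$\mathbb E[F_\tau\mid\text{past}]\le e^{\Lambda(\lambda)}+2\alpha e^\lambda .$$
For $\alpha$ small enough, Markov's inequality shows that the product exceeds the right side of (7) with probability at most $\exp[-TI(\beta)/(1+\varepsilon/2)]$. Sum over $(w',v')$, using (6) and $NH\le TI(\beta)/(1+\varepsilon)$. For $H_0$ large the sum is at most $e^{-cT}$, which proves Theorem 1(a). ∎

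## IV. Lower bound: a market that attains it

### A. The filtering step

The market keeps a family of candidate portfolios. After each block of $n$ days, it discards those whose returns are too far from the set $A$ of Lemma 3. If the candidates are nearly orthogonal, a fraction $p$ of them actually fall in $A$. Filtering makes the survivors resemble one another, and the feedback serves to undo this.

Fix a small $\delta>0$ and take $n,\sigma,\gamma,A,p$ from Lemma 3. Put $\eta=1/H$. In this section constants depend only on $\beta$ and $\delta$, and $H$ and $N$ are large. All choices are made by fixed measurable rules.

**Lemma 4.** *Let $\mu$ be a probability measure on the unit ball of a Euclidean space, such that*
$$\int(1-|a|)\,d\mu\le\eta,\qquad\int(a\cdot u)^2d\mu\le4\eta|u|^2\quad\text{for all }u. \tag{8}$$
*Let $Z$ be a standard Gaussian matrix with $n$ rows. Let $\rho$ be the least number with $\mu\{a:\operatorname{dist}(\sigma Za,A)\le\rho\}\ge p$. Then $\mathbb E\rho^2\le C\eta^2$ and $\mathbb E\rho^4\le C$.*

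*Proof.* Choose a Lipschitz function $\phi:\mathbb R^n\to[0,1]$ that vanishes outside $A$ and has $\mathbb E\phi(\sigma\mathbf g)>p$. Put $F(Z)=\int\phi(\sigma Za)\,d\mu$.

The first condition in (8) gives $\mathbb EF\ge p+c$ for small $\eta$. The second shows that $F$ is $C\sqrt\eta$-Lipschitz in the Frobenius norm. By Gaussian concentration,
$$\mathbb P(\rho>0)\le\mathbb P(F<p)\le e^{-c/\eta}.$$
Markov's inequality for $\mu$ gives $\rho\le C+C\int|Za|\,d\mu$, whence $\mathbb E\rho^4\le C$. The Cauchy–Schwarz inequality gives the bound on $\mathbb E\rho^2$. ∎

To *filter* means to keep the candidates with $\operatorname{dist}(\sigma Za,A)\le\rho$, where $Z$ holds the innovations of the block. This always retains a fraction at least $p$.

We set aside $\lceil\delta N\rceil$ reserve assets and one further asset, labelled $0$. The rest are *working* assets. Unless stated otherwise, every volatility is $1$ and $B_\tau$ is the identity. The construction has two successive stages.

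### B. Feedback on volatilities

Suppose that $\log(1+\log\kappa)\ge\delta H$, and set
$$L=\Big\lfloor\frac{\log\kappa}{2\log H}\Big\rfloor,\qquad k=\Big\lfloor\frac{(1-3\delta)N}L\Big\rfloor,\qquad d=kL,\qquad M=\Big\lfloor\frac{\delta N}k\Big\rfloor .$$
Then $\eta^{-L}\le\sqrt\kappa$ and $d\ge(1-4\delta)N$. Also $M\le L$ and $\log M\ge\log(1+\log\kappa)-C\log H$. In particular $\eta\ge M^{-\delta}$.

The stage has $L$ phases, each of which selects $k$ working assets. Phase $j$ runs as follows.

1. Form $k$ disjoint groups of $M$ working assets not yet selected. This is possible because at least $\delta N$ remain. The candidates are the $M^k$ ways to pick one asset from each group. All groups start out *free*.

2. Repeat the following for $\ell_1=\lfloor(1-2\delta)k\log M/\log(1/p)\rfloor$ blocks.

   (a) As long as some asset of a free group occurs in more than a fraction $\eta$ of the candidates, keep only the candidates containing it, and declare its group no longer free. Let $f$ be the number of free groups that remain.

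   (b) Throughout the block, give the assets of the free groups the volatility $\sigma\eta^{-j}\sqrt{d/f}$. Call these assets *loud*.

   (c) Associate with each candidate the unit vector $a$ equal to $f^{-1/2}$ on its loud assets and to zero elsewhere. Filter, with $\mu$ uniform over the candidates.

3. Pick one surviving candidate. Its $k$ assets are selected and receive the label $J(i)=j$.

Step (a) discards candidates at most $k$ times in a phase. At any moment, therefore,
$$M^f\ge\#\{\text{candidates}\}\ge M^k\eta^kp^{\ell_1}\ge M^{\delta k}.$$
Thus $f\ge\delta k$, and loud volatilities lie between $1$ and $\sigma\sqrt{\kappa L/\delta}\le\kappa$.

Condition (8) also holds. Indeed, $(a\cdot u)^2$ is at most the sum of $u_i^2$ over the candidate's loud assets, and each such asset occurs with probability at most $\eta$.

Define $w^0_i=\eta^{J(i)}/\sqrt d$ on the selected assets, and $w_i^0=0$ elsewhere. On a day of phase $j$, the loud assets with $J(i)=j$ contribute exactly $\sigma\,a\cdot z_\tau$ to $w^0\cdot x_\tau$, where $a$ belongs to the surviving candidate. The other selected assets either have volatility $1$, or are loud and have a label larger than $j$. Hence
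$$w^0\cdot x_\tau=\sigma\,a\cdot z_\tau+c_\tau\cdot z_\tau,\qquad |c_\tau|^2\le|w^0|^2+\frac{\sigma^2k}f\sum_{l\ge1}\eta^{2l}\le C\eta^2. \tag{9}$$
In particular $|D_\tau w^0|\le C$ throughout this stage.

If $\log(1+\log\kappa)<\delta H$, we skip the stage. We then take $L=1$ and $d=k=\lfloor(1-3\delta)N\rfloor$, and give the label $J(i)=1$ to any $d$ working assets.

### C. Feedback on correlations

The second stage refines the $d$ selected weights. The candidates are now the points $b$ of the cube $Q=[-d^{-1/2},d^{-1/2}]^d$, which lies in the unit ball. The point $b$ stands for the portfolio
$$w_0=\eta,\qquad w_i=\eta^{J(i)}\big(d^{-1/2}+\eta b_i\big)\quad(i\text{ selected}). \tag{10}$$
If $\log\chi<\delta H$, we skip the stage and take $b=0$. Otherwise it lasts
$$\ell_2=\lfloor(1-2\delta)\,d\log\chi/\log(1/p)\rfloor$$
blocks. Let $K$ be the compact set of surviving candidates, initially $Q$.

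Before each block, choose a closed ball with center $\bar b$ and radius $r\in(0,1]$ that maximizes
$$\operatorname{vol}\big(K\cap\mathrm{Ball}(\bar b,r)\big)\big/r^H .$$
The maximum $\Psi$ is attained because $d>H$. We may take $|\bar b|\le1$, since projecting the center onto the unit ball can only enlarge the intersection. Replace $K$ by its intersection with the chosen ball. Let $\mu$ be the law of $a=(b-\bar b)/r$, with $b$ uniform on $K$, and filter after the block.

By maximality, every ball of radius $s\le1$ has $\mu$-mass at most $s^H$. This gives $\int(1-|a|)\,d\mu\le1/(H+1)$. For a unit vector $u$ and $0\le q\le1$, the cap $\{|a|\le1,\ a\cdot u\ge q\}$ lies in the ball with center $qu$ and radius $\sqrt{1-q^2}$. Hence
$$\mu\{|a\cdot u|\ge q\}\le2e^{-Hq^2/2},$$
and integration gives the second half of (8).

The radius cannot shrink too fast. Initially $\Psi\ge\operatorname{vol}Q$. Passing to the optimal ball leaves $\Psi$ unchanged, and filtering multiplies it by at least $p$. The unit ball has volume $V_d\le(2\pi\mathrm e/d)^{d/2}\le3^d\operatorname{vol}Q$. Throughout the stage we therefore have
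$$V_d\,r^{d-H}\ge\Psi\ge p^{\ell_2}\operatorname{vol}Q .$$
Since $H\le2N^{1/4}$, it follows that
$$1/r\le\big(3\chi^{1-2\delta}\big)^{d/(d-H)}\le\chi^{1-\delta}. \tag{11}$$

We now specify the market during the block. A selected asset has volatility $\eta^{1-J(i)}\in[1,\kappa]$. On the coordinates $(u_0,u)$ of asset $0$ and the selected assets, set
$$B_\tau^\top(u_0,u)=3\Big(u_0,\ \frac{\sigma}{3\eta^2r}\,(u-u_0\,c)\Big),\qquad c=d^{-1/2}\mathbf 1+\eta\bar b .$$
On the other coordinates $B_\tau$ is the identity.

Since $|c|\le2$, the shear $(u_0,u)\mapsto(u_0,u-u_0c)$ and its inverse have norm at most $3$. The singular values of $B_\tau$ thus lie in $[1,3\sigma H^2/r]$. By (11) and $\log\chi\ge\delta H$, this interval is contained in $[1,\chi]$.

For the portfolio (10) we have $D_\tau w=(\eta,\ \eta d^{-1/2}\mathbf 1+\eta^2b)$, so $B_\tau^\top D_\tau w=(3\eta,\sigma a)$. Its return is
$$w\cdot x_\tau=\sigma\,a\cdot z_\tau+3\eta z_{\tau0}. \tag{12}$$
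At the end of the stage we pick any surviving $b$. This fixes $w$.

### D. Results

The construction defines a market in $\mathcal M(\kappa,\chi)$ over $T_*=n(L\ell_1+\ell_2)$ days, where a skipped stage counts as zero. Recall that $n/\log(1/p)=1/(I(\beta)+\delta)$, and that skipping a stage loses at most $\delta H$ out of $H$. For $\delta$ small in terms of $\varepsilon$ and $\beta$, we obtain
$$(1-\varepsilon)NH/I(\beta)\le T_*\le CNH .$$

Write the return vector of $w$ as $y^A+e$, where $y^A$ concatenates the points of $\bar A$ nearest to the filtered vectors $\sigma Za$. The error $e$ has four parts, and each has squared norm at most $C\eta^2T_*$ w.h.p.

- *The filtering errors.* Their squared norm is at most $\sum\rho^2$, summed over the blocks. By Lemma 4, the conditional means add up to at most $C\eta^2T_*$. The remaining martingale has variance at most $CT_*$. Chebyshev's inequality applies because $\eta^4T_*\ge cN/H^3\to\infty$.

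- *The terms $c_\tau\cdot z_\tau$ in (9).* For each fixed labelling $J$, the vector $c_\tau$ is predictable. Replace it by zero whenever it violates the bound in (9), which never happens for the realized labelling. There are at most $(L+1)^N\le e^{CT_*}$ labellings, so Lemma 1 applies.

- *The effect of $b$ on the first stage.* This is $\eta\sum_i\theta_iw_i^0x_{\tau i}$, with $\theta=\sqrt d\,b\in[-1,1]^d$. Its coefficient vector has norm at most $\eta|D_\tau w^0|\le C\eta$. Apply Lemma 1 in the same way to the labellings and the vertices of the cube, and extend to all $\theta$ by convexity.

- *Asset $0$.* It contributes $\eta z_{\tau0}$ in the first stage and $3\eta z_{\tau0}$ in the second.

Consequently $|e|^2\le CN/H$ w.h.p. By (10), we also have $|\sum_iw_i|\le C\eta\sqrt N$.

Apply Lemma 2 with $s=-\sum_iw_i$. It adds reserve positions that make the total weight zero and reduce the error in sup norm to at most
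$$C\sqrt{\frac{\log H}N}\,\sqrt{\frac NH}=C\sqrt{\frac{\log H}H}.$$
For $H\ge H_0$ this is less than $\gamma$. By Lemma 3(ii), the resulting zero-cost portfolio has negative risk on the first $T$ days, for any $N\le T\le T_*$. This proves Theorem 1(b). ∎

## V. Independent assets

The market of Section IV coordinates all its assets. The rules below look at one asset at a time.

### A. Infeasibility at any ratio

We prove the first half of Theorem 2. It suffices to treat $\beta=1$. Take a large constant $L$, put $\eta=1/L$, and define $\theta$ by $\Phi(-\theta)=1/L$. Half of the assets form the reserve. Time is divided into $L$ phases of $n=\lceil T/L\rceil$ days.

Every other asset has volatility $\eta^{-j}$ in phase $j$, until the end of the first phase in which $n^{-1/2}\sum_\tau z_{\tau i}>\theta$. Call that phase $J(i)$. Afterwards its volatility is $1$. In words, volatility builds up until a large rally and then subsides. Here $\kappa=L^L$.

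The number $k_j$ of assets with $J(i)=j$ is binomial, and w.h.p. $N/(6L)\le k_j\le N/L$ for all $j$. Give these assets the weight $\eta^j/\sqrt{k_j}$. In phase $j$ they contribute
$$Y_\tau=k_j^{-1/2}\sum_{J(i)=j}z_{\tau i}.$$

Condition on the phase sums of all the innovations. Then $Y_\tau=\mu_j+g_\tau-\bar g_j$, where the $g_\tau$ are independent standard Gaussians, $\bar g_j$ is their phase average, and
$$\mu_j\ge\theta\sqrt{k_j/n}\ge\theta/\sqrt{7t}.$$
Since $\theta\to\infty$ with $L$, we get $\sum_\tau(1-Y_\tau)_+^2\le\epsilon_LT$ w.h.p., where $\epsilon_L\to0$ as $L\to\infty$.

The assets with other labels have a coefficient vector of norm at most $2\eta$. By Lemma 1, applied over labellings as before, their contribution has squared norm at most $C\eta^2(T+N\log(L+1))$. The total weight is at most $2\eta\sqrt N$.

The return vector is thus $(\max(Y_\tau,1))_\tau+e$, where $|e|^2/N$ is arbitrarily small for large $L$. Lemma 2 yields a zero-cost portfolio with a positive return on every day. ∎

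### B. Feasibility up to $N/T=1$

We prove the second half of Theorem 2. If (2) holds, then $\sum_\tau\min(y_\tau,v)\ge\beta\sum_\tau\min((y_\tau)_+,v)$. This gives $\sum_\tau(y_\tau)_-\le(1-\beta)\sum_\tau(y_\tau)_+$, and so
$$\sum_\tau y_\tau\ge\tfrac\beta2\|y\|_1>0. \tag{13}$$
We exclude (13) by bringing most prices back near their starting points. Let $K$ be a large constant. Below, $c$ and $C$ depend only on $t$.

During the first $\lceil(1+t)N/2\rceil$ days, all volatilities equal $K$. Split the remaining days into a second and a third period whose lengths differ by at most one. In the second period, an asset has volatility $K^2$ until its cumulative return, counted from day one, changes sign. From then on it has volatility $1$ for good. The assets for which this has not happened by the end of the second period form a set $S$. They keep volatility $K^2$ in the third period.

By Donsker's theorem and the reflection principle, $\mathbb P(i\in S)\le C/K+o(1)$. Let $X_i=\sum_\tau x_{\tau i}$.

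- For $i\notin S$, $X_i$ is an overshoot plus a sum of returns of unit volatility. W.h.p. all overshoots are $O(K^2\sqrt{\log N})$.
- For $i\in S$ we use $\mathbb EX_i^4\le CK^8N^2$. The Cauchy–Schwarz inequality gives $\mathbb E[X_i^2\,1_{i\in S}]\le CK^{7/2}N$.

The assets are independent, so Chebyshev's inequality gives $|X_{S^c}|\le CN$ and $|X_S|\le CK^{7/4}N$ w.h.p. For all $w$, therefore,
$$\Big|\sum_\tau y_\tau\Big|\le CN\big(|w|+K^{7/4}|w_S|\big).$$

A standard Gaussian matrix $G$ with $m$ rows and at most $(1-c)m$ columns satisfies $\|Gu\|_1\ge c'm|u|$ for all $u$, w.h.p. This follows from (3), applied to its range, and the usual bound on its least singular value.

The first period thus gives $\|y\|_1\ge cKN|w|$. The innovations of the third period are independent of $S$, and $|S|\le CN/K$ w.h.p. That period gives $\|y\|_1\ge cK^2N|w_S|-CN|w|$.

Together these bounds yield $|\sum_\tau y_\tau|\le CK^{-1/4}\|y\|_1$ for all $w$. This contradicts (13) when $K$ is large, and completes the proof of Theorem 2. ∎

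### C. Weak feedback

We prove Theorem 3. For a closed convex cone $\mathcal C\subset\mathbb R^N$, let $\mathrm{sd}(\mathcal C)$ be the mean squared norm of the projection of a standard Gaussian vector onto $\mathcal C$.

We use a standard consequence of Gordon's min-max theorem [17]. Let $Z$ be an $m\times N$ standard Gaussian matrix, with $m=O(N)$, and fix $\epsilon>0$.

- If $\mathrm{sd}(\mathcal C)\ge m/2+\epsilon N$, then w.h.p. some $u\in\mathcal C$ has $Zu>0$ coordinatewise.
- If $\mathrm{sd}(\mathcal C)\le m/2-\epsilon N$, then w.h.p. no such $u$ exists.

For the first $T_1=\lfloor\alpha N\rfloor$ days, with $\alpha$ small, all volatilities equal $1$. Let $\xi_i=T_1^{-1/2}\sum_{\tau\le T_1}z_{\tau i}$. Afterwards, asset $i$ has a constant volatility $1/d_i\in\{1,\kappa\}$, determined by whether $|\xi_i|>1$. Put
$$h=\mathbb E[\xi_i^2d_i^2]\big/\mathbb E[d_i^2]-1>-1 .$$
If large moves lead to the higher volatility, then $h<0$. If they lead to the lower one, then $h>0$.

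In the variables $u_i=w_i/d_i$, the returns of the two periods are $Z_1Du$ and $Z_2u$, where $D=\operatorname{diag}(d_i)$. Zero cost means $u\perp d$. Let
$$\mathcal C=\{u\perp d:\ Z_1Du\ge0\}.$$
This cone is independent of $Z_2$, and almost surely it contains a point with $Z_1Du>0$. The sample is thus infeasible exactly when some $u\in\mathcal C$ has $Z_2u>0$.

Let $\Pi$ be the projection onto $d^\perp$, and set $W=D\Pi D/(N\,\mathbb Ed_i^2)$ and $\Gamma=Z_1WZ_1^\top$. Up to a scalar, $\Gamma$ is the Gram matrix of the generators of the dual cone of $\mathcal C$ in $d^\perp$. Hence
$$\mathrm{sd}(\mathcal C)=N-1-R(\Gamma),\qquad R(\Gamma)=\mathbb E_{\mathbf g}\max_{q\ge0}\big(2q\cdot\Gamma^{1/2}\mathbf g-q\cdot\Gamma q\big).$$

Put $e=\mathbf 1/\sqrt{T_1}$. We can write $Z_1=e\xi^\top+(\mathrm{Id}-ee^\top)Z'$, with $Z'$ standard Gaussian and independent of $\xi$. We have $\|W\|\le C/N$, and in probability $\operatorname{tr}W\to1$ and $\xi\cdot W\xi\to1+h$. The last limit uses that $d_i$ is even in $\xi_i$. The usual bound for Gaussian sample covariance matrices then gives, w.h.p.,
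$$\|\Gamma-(\mathrm{Id}+h\,ee^\top)\|\le C\sqrt\alpha ,$$
where $C$ depends only on $\kappa$.

For small $\alpha$ both matrices are well conditioned. The maximizers then have norm at most $C|\mathbf g|$, and the matrix square root is Lipschitz. The square root of $\mathrm{Id}+h\,ee^\top$ changes $\mathbf g$ by a vector of mean norm $O(1)$. It follows that
$$R(\Gamma)=\mathbb E\max_{q\ge0}\big(2q\cdot\mathbf g-|q|^2-h(e\cdot q)^2\big)+O(\sqrt\alpha\,T_1).$$

If $h<0$, the choice $q=\mathbf g_+$ shows that the expectation is at least $T_1\big(\tfrac12+\tfrac{|h|}{2\pi}\big)$.

If $h>0$, use $-h(e\cdot q)^2\le-2s\sum_\tau q_\tau+s^2T_1/h$. The expectation is then at most $T_1\big(\mathbb E(g-s)_+^2+s^2/h\big)$. For small $s>0$ this equals $T_1(\tfrac12-c)$ with $c>0$.

By Gordon's criterion, the transition occurs at
$$T=T_1+2\,\mathrm{sd}(\mathcal C)=2N-2+T_1-2R(\Gamma).$$
For $\alpha$ small and some $c'>0$, this is w.h.p. below $(2-c'\alpha)N$ when $h<0$, and above $(2+c'\alpha)N$ when $h>0$. Taking $t_\pm=2\pm c'\alpha/2$ proves Theorem 3. ∎

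## VI. Conclusions

The feasible phase found in [3] persists for centered, conditionally Gaussian returns under arbitrary bounded feedback. For large $H$, it is guaranteed from $T\sim NH/I(\beta)$ on, and neither the order nor the constant can be improved. In particular, when $\chi=1$ and the volatility range is a power of $N$, the worst case requires $T\sim N\log\log N/I(\beta)$, so that no fixed ratio $N/T$ is safe. The universal max-loss value $1/2$ can already fail for independent assets with two arbitrarily close volatility levels.

Our examples are non-stationary and are adapted to the length of the sample. They show what bounds on volatilities and correlations alone can guarantee, and they are not calibrated models of a market. We have not determined the exact worst-case threshold at moderate $\kappa$ and $\chi$, nor its sharp asymptotics within the class of independent assets.
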